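# Fibred Wiener spirals and the compact limits of set-indexed sums in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider sums of i.i.d. random vectors of growing dimension with i.i.d. marks, indexed by an arbitrary suitably measurable class of sets. The increments satisfy the second moment conditions which, for VC classes, lead to the generalized Wiener spiral. We determine all compact Gromov–Hausdorff limits of the sets of values of such sums. Every limit is deterministic, and is obtained from the Wiener spiral of a Glivenko–Cantelli class by attaching star-shaped fibres in orthogonal directions. Conversely, every compact space of this form is the limit for some class and some increments. For Gaussian increments at the critical scale, the fibres are expressed through local Gaussian complexities.

**MSC2020:** 60G50; 60G60; 60D05.

## 1 Introduction

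The *Wiener spiral* on a class $\mathcal M$ of measurable subsets of a probability space $(\mathbb X,\mu)$ is this class equipped with the distance $\rho_\mu(A,B)=\mu(A\triangle B)^{1/2}$. Its completion is the closure $\overline{\mathcal M}$ of $\{1_A:A\in\mathcal M\}$ in $L_2(\mu)$. The intervals $[0,t]\subset[0,1]$ give the classical spiral, which Kabluchko and Marynych [10] obtained as the Gromov–Hausdorff limit of random walk paths in growing dimension. Heavy-tailed steps produce random limits [11], and walks in $\ell_p$ are treated in [8]. Jin, Marynych and Molchanov [9] introduced the spiral on a general class and proved that it is the limit of high-dimensional sums indexed by a pointwise separable VC class.

In this paper we keep the assumptions of [9] on the increments, remove the VC assumption, and ask *which compact metric spaces can then appear as limits*. The answer involves the following spaces.

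**Definition 1.1.** A *fibred Wiener spiral over* $\mathcal M$ is a compact subset $\mathbb W$ of the Hilbert space $L_2(\mu)\oplus\ell_2$ whose projection onto $L_2(\mu)$ equals $\overline{\mathcal M}$, and such that
$$(f,y)\in\mathbb W,\quad 0\le p\le1\qquad\Longrightarrow\qquad (f,py)\in\mathbb W .$$

Thus each fibre $\{y:(f,y)\in\mathbb W\}$ is star-shaped about the origin. If all fibres equal $\{0\}$, we recover the Wiener spiral. Otherwise $\mathbb W$ contains a straight segment. It is then not isometric to the Wiener spiral on any class, because $\rho_\mu^2$ satisfies the triangle inequality and so rules out midpoints. In either case, shrinking the fibres is a deformation retraction of $\mathbb W$ onto $\overline{\mathcal M}\times\{0\}$.

We prove that the compact limits are exactly the fibred Wiener spirals over Glivenko–Cantelli classes. In particular, a limit is never random, and it always has the homotopy type of the Wiener spiral on the indexing class. Non-trivial fibres already occur for Gaussian increments and the class of convex sets.

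The closest results outside this line of work concern random embeddings. Upper bounds for the distortion of a set under a random matrix with independent columns are given by Bartl and Mendelson [1] under thin-shell and moment equivalence assumptions, and by Plan and Vershynin [16] for subgaussian columns of fixed norm. Such bounds can show that the image is nearly isometric to the original set. At the opposite extreme, the Dvoretzky–Milman theorem says that the convex hull of a low-dimensional Gaussian image is nearly a ball, see [18, Section 11.3]. Fibred spirals belong to the intermediate regime, where the distortion is of order one. Our main argument uses no moments beyond the second. It is based on partial resampling of the summands, a device familiar from the theory of noise sensitivity [2].

Section 2 contains the assumptions and the results. Section 3 establishes the form of the limits, Section 4 constructs sums with a prescribed limit, and Section 5 deals with Gaussian increments.

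## 2 Setup and main results

Let $\mathbb X$ be a standard Borel space. All classes are assumed to be non-empty and *admissible*. This means that $\mathcal M=\{A_t\}$, where $t$ runs over a standard Borel space and $\{(t,x):x\in A_t\}$ is a Borel set. Countable classes and the class of compact convex sets are admissible. A pointwise separable class can be replaced by a countable one without changing its sums or its closure. On a complete probability space, admissibility ensures that the suprema below are measurable and that the choices of sets can be made measurably [12, Theorems 18.1 and 21.10].

Let $U_1,U_2,\dots$ be independent marks with law $\mu$, and let $\mu_n$ be the empirical measure of the first $n$ of them. The class $\mathcal M$ is *Glivenko–Cantelli* if $\mathbb E\sup_{A\in\mathcal M}|\mu_n(A)-\mu(A)|\to0$.

Let $X_1,X_2,\dots$ be independent copies of a random vector $X^{(d)}$ in $\mathbb R^d$, independent of the marks. Throughout, $n=n(d)\to\infty$ as $d\to\infty$, and
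$$s(A):=n^{-1/2}\sum_{i=1}^nX_i1_A(U_i),\qquad \mathbb M_d:=\{s(A):A\in\mathcal M\}.$$
The finite set $\mathbb M_d$ carries the Euclidean metric. We write $d_H$ and $d_{GH}$ for the Hausdorff and Gromov–Hausdorff distances [4], and convergence of metric spaces refers to $d_{GH}$. The unit ball of $\mathbb R^d$ is $\mathbb B^d$, and $\pi_k$ is the projection of $\ell_2$ onto the first $k$ coordinates.

We impose the conditions of [9, 10].

- **(a)** $\mathbb EX^{(d)}=0$ and $\mathbb E\|X^{(d)}\|^2=1$.
- **(b)** The covariance matrix of $X^{(d)}$ is diagonal.
- **(c)** $u(b):=\sup_d\mathbb E\big[\|X^{(d)}\|^2 1_{\{\|X^{(d)}\|^2>b\}}\big]\to0$ as $b\to\infty$.
- **(d)** The largest diagonal entry $\lambda_d$ of the covariance matrix tends to zero.

**Theorem 2.1.** *Assume (a)–(d). Suppose that $\mathbb M_d$ converges in distribution, possibly along a subsequence, to a random compact metric space. Then $\mathcal M$ is a Glivenko–Cantelli class, and there is a non-random fibred Wiener spiral over $\mathcal M$ to which the limit is almost surely isometric.*

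The proof shows that the fibres point in deterministic directions of $\mathbb R^d$. Symmetry can exclude such directions.

**Corollary 2.2.** *In Theorem 2.1, suppose also that the law of each $X^{(d)}$ is invariant under a closed subgroup of $O(d)$ acting irreducibly on $\mathbb R^d$. Then the limit is isometric to $\overline{\mathcal M}$.*

This applies to the steps of the simple random walk and to vectors with i.i.d. symmetric components. In general, Theorem 2.1 cannot be improved.

**Theorem 2.3.** *Let $\mu$ be non-atomic, and let $\mathbb W$ be a fibred Wiener spiral over a Glivenko–Cantelli class $\mathcal A$.*

1. *There are a class $\mathcal M$ with $\overline{\mathcal M}=\overline{\mathcal A}$, a sequence $n(d)\to\infty$, and increments satisfying (a)–(d) such that $\mathbb M_d\to\mathbb W$ in probability.*
2. *There are a countable class $\mathcal M$, a sequence $n(d)\to\infty$, and increments satisfying (a)–(d) such that $\mathbb M_d$ converges in probability to the union of $\mathbb W$ with a sequence of points $(f_j,0)$, where $\operatorname{dist}(f_j,\overline{\mathcal A})\to0$.*

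The class does not depend on $d$. Atoms of $\mu$ can be removed by passing to $\mathbb X\times[0,1]$, so Theorems 2.1 and 2.3(1) identify all limits up to isometry. For countable classes some enlargement of the closure is unavoidable. For example, a countable class with the same closure as the intervals $[0,t]$ is a VC class up to null sets, and has trivial fibres by [9].

For Gaussian increments the fibres can be described explicitly. Let $g_i$ be independent standard normal variables, independent of the marks. For $\mathcal N\subset\mathcal M$ and $f\in\overline{\mathcal M}$, put
$$w_n(\mathcal N):=n^{-1/2}\,\mathbb E\sup_{A\in\mathcal N}\sum_{i=1}^ng_i1_A(U_i),\qquad w_n(f,\delta):=w_n\big(\{A\in\mathcal M:\|1_A-f\|<\delta\}\big).$$
Let $\sigma_1\ge\dots\ge\sigma_d$ be the standard deviations of the components of $X^{(d)}$. We work at the critical scale, assuming that for every $f\in\overline{\mathcal M}$
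$$r(f):=\lim_{\delta\downarrow0}\liminf_{d\to\infty}\sigma_1w_n(f,\delta)=\lim_{\delta\downarrow0}\limsup_{d\to\infty}\sigma_1w_n(f,\delta)<\infty.\tag{2.1}$$
If $\sigma_1w_n(\mathcal M)$ is bounded, then (2.1) holds along a subsequence. It suffices to make $\sigma_1w_n(f,\delta)$ converge for all rational $\delta$ and all $f$ in a countable dense set, and to use that $w_n(\mathcal N)$ increases with $\mathcal N$.

**Theorem 2.4.** *Let $\mathcal M$ be a Glivenko–Cantelli class, let $X^{(d)}$ be Gaussian, and assume (a)–(d) and (2.1).*

1. *Suppose that $\sigma_a/\sigma_1\to\theta_a$ for every $a$, where $\theta_a\to0$ as $a\to\infty$. Put $\mathcal E=\{(\theta_av_a)_{a\ge1}:\|v\|\le1\}\subset\ell_2$. Then $\mathbb M_d$ converges in probability to*
$$\{(f,y):f\in\overline{\mathcal M},\ y\in r(f)\mathcal E\}.$$
2. *Suppose that $\sigma_1=\dots=\sigma_d$. Let $\iota$ be a linear isometry from the closed span of $\overline{\mathcal M}$ into $\ell_2$. Then*
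$$d_{GH}\Big(\mathbb M_d,\ \bigcup_{f\in\overline{\mathcal M}}\big(\pi_d\iota f+r(f)\mathbb B^d\big)\Big)\overset{\mathbb P}{\to}0 .$$

In the second case the spiral is thickened to a sausage of variable radius. There is then no compact limit unless $r\equiv0$, in agreement with Corollary 2.2.

**Corollary 2.5.** *Let $\mathcal M$ be a Glivenko–Cantelli class with $\sup_nw_n(\mathcal M)=\infty$. Then there are a sequence $n(d)\to\infty$ and Gaussian increments satisfying (a)–(d) for which $\mathbb M_d$ converges in probability to a compact space that is not a Wiener spiral.*

By the lower bounds of Dudley [5], this covers the closed lower layers in $[0,1]^2$ and the closed convex subsets of $[0,1]^3$, with uniform marks.

**Example 2.6.** Let $\mathcal M$ consist of the closed convex subsets of $[0,1]^m$, $m\ge4$, with uniform marks. Let $\sigma_1^2$ be of order $n^{-(m-3)/(m+1)}$. Then $\sigma_1w_n(\mathcal M)$ is bounded. Along any subsequence satisfying (2.1), the function $r$ vanishes at all full-dimensional polytopes and is positive at all bodies with $C^2$ boundary of positive curvature. So the limit in Theorem 2.4(1) has trivial fibres over a dense subset of the spiral and non-trivial fibres over another dense subset. These claims are verified at the end of Section 5.

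## 3 Proof: Form of the limits

Conditions (b) and (d) are used only through the bound $\mathbb E\langle X^{(d)},v\rangle^2\le\lambda_d\|v\|^2$, so we are free to rotate $\mathbb R^d$. The first lemma repeats a computation from [9].

**Lemma 3.1.** *As $d\to\infty$,*
$$\sup_{t\in[-1,1]^n}\mathbb E\,\Big|\frac1n\Big\|\sum_{i=1}^nt_iX_i\Big\|^2-\frac1n\sum_{i=1}^nt_i^2\Big|\to0 .$$
*In particular, $\langle s(A),s(B)\rangle\overset{\mathbb P}{\to}\mu(A\cap B)$ for fixed $A,B$.*

*Proof.* The off-diagonal part $n^{-1}\sum_{i\ne j}t_it_j\langle X_i,X_j\rangle$ has second moment at most $2\lambda_d$. Truncating $\|X_i\|^2$ at level $b$ bounds the $L_1$-norm of the centred diagonal part by $bn^{-1/2}+2u(b)$. For the last claim, condition on the marks and use polarisation. ∎

Let $\varepsilon_i$ be independent random signs, and put
$$R_n(\mathcal M)=\mathbb E\sup_{A\in\mathcal M}\Big|\sum_{i\le n}\varepsilon_i1_A(U_i)\Big|.$$
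We recall some standard facts [17, Sections 2.3 and 2.4]. The ratio $R_n(\mathcal M)/n$ is non-increasing, and it tends to zero if and only if $\mathcal M$ is Glivenko–Cantelli. In that case the contraction principle [15, Theorem 4.12], applied to $1_{A\triangle B}=|1_A-1_B|$, gives
$$\mathbb E\sup_{A,B\in\mathcal M}|\mu_n(A\triangle B)-\mu(A\triangle B)|\to0.\tag{3.1}$$
Since $\mathcal M$ has finitely many traces on the marks, (3.1) implies that $\overline{\mathcal M}$ is compact.

From now on we assume the hypothesis of Theorem 2.1 and let $d$ run through the given subsequence. The laws of $\mathbb M_d$ are tight. Diameters and covering numbers are bounded on compact subsets of the Gromov–Hausdorff space, so the following holds.

> **(T)** For every $\varepsilon>0$ there is $N$ such that, for each $d$, with probability at least $1-\varepsilon$ the set $\mathbb M_d$ has diameter at most $N$ and is covered by $N$ balls of radius $\varepsilon$.

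**Lemma 3.2.** *The class $\mathcal M$ is Glivenko–Cantelli.*

*Proof.* Fix $\varepsilon$, take $N$ from (T), and put $\rho_n(A,B)=\mu_n(A\triangle B)^{1/2}$. Consider the event that $\mathcal M$ contains $N+1$ sets at mutual $\rho_n$-distances greater than $3\varepsilon$. On this event choose such sets as a function of the marks alone.

Apply Lemma 3.1 conditionally on the marks. With conditional probability $1-o(1)$, uniformly in the marks, the corresponding sums are at mutual distances greater than $2\varepsilon$. By (T), the event therefore has probability at most $\varepsilon+o(1)$. Outside it, $(\mathcal M,\rho_n)$ has a $3\varepsilon$-net of at most $N$ sets. Hence
$$R_n(\mathcal M)/n\le 9\varepsilon^2+Nn^{-1/2}+\varepsilon+o(1).$$
As $\varepsilon$ is arbitrary and $R_n(\mathcal M)/n$ is monotone, the claim follows. ∎

Write $Z_i=(X_i,U_i)$ and $Z=(Z_1,\dots,Z_n)$. Let $\tilde Z$ be an independent copy of $Z$, and let $\eta_i$ be independent Bernoulli variables with mean $p$, independent of $(Z,\tilde Z)$. The *$p$-resampling* $Z'$ of $Z$ is defined by $Z'_i=Z_i$ if $\eta_i=1$, and $Z'_i=\tilde Z_i$ otherwise. It has the same law as $Z$. Objects built from $Z'$ are marked with a prime.

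The next lemma says that resampling approximately multiplies an increment of $s$ between two close sets by $p$, even when these sets are chosen after seeing $Z$. Put
$$\omega(\delta):=\inf_{b>0}\big((b+1)\delta^2+u(b)\big),$$
so that $\omega(\delta)\to0$ as $\delta\downarrow0$ by (c).

**Lemma 3.3.** *For each $d$, let $A,B\in\mathcal M$ be chosen as measurable functions of $Z$, with $\rho_\mu(A,B)\le\delta$. Then*
$$\limsup_{d\to\infty}\mathbb E\big\|s'(A)-s'(B)-p\,(s(A)-s(B))\big\|^2\le\omega(\delta).$$

*Proof.* Put $\psi(x,v)=x(1_A(v)-1_B(v))$. Given $Z$, the function $\psi$ is fixed and $\psi(\tilde Z_i)$ is centred. Thus the vectors $\psi(Z_i')$ are conditionally independent, with means $p\psi(Z_i)$ and second moments at most $\|\psi(Z_i)\|^2+\delta^2$. The expectation in the lemma is therefore at most
$$\mathbb E\,\frac1n\sum_{i=1}^n\|X_i\|^21_{A\triangle B}(U_i)+\delta^2\le b\,\mathbb E\mu_n(A\triangle B)+u(b)+\delta^2 .$$
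By (3.1), $\mathbb E\mu_n(A\triangle B)\le\delta^2+o(1)$. ∎

The following proposition is the main step. Two complementary resamplings of $Z$ are independent of each other, yet both retain half of any increment between close sets. This forces the increment to lie near a deterministic subspace.

**Proposition 3.4.** *For every $\varepsilon>0$ there are $k\in\mathbb N$, $\delta>0$ and non-random linear subspaces $H_d\subset\mathbb R^d$ of dimension at most $k$ such that*
$$\limsup_{d\to\infty}\mathbb P\Big\{\sup_{A,B\in\mathcal M:\ \rho_\mu(A,B)\le\delta}\operatorname{dist}\big(s(A)-s(B),H_d\big)>10\varepsilon\Big\}\le5\varepsilon .$$

*Proof.* By (T), there are a number $N$, independent of $d$, and functions $x_1,\dots,x_N$ of $Z$ with the following properties. They satisfy $\|x_j\|\le N$, and with probability at least $1-\varepsilon$ they form an $\varepsilon$-net of the difference set $\mathbb M_d-\mathbb M_d$. The matrix
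$$V=\sum_{j=1}^N\mathbb E\,x_jx_j^{\top}$$
is positive semidefinite and has trace at most $N^3$. Fix $k\ge N^6\varepsilon^{-5}$. Let $H_d$ be spanned by eigenvectors corresponding to the $k$ largest eigenvalues of $V$, with $H_d=\mathbb R^d$ if $d\le k$. Let $Q$ be the orthogonal projection onto $H_d^\perp$. Then
$$\operatorname{tr}\big((QVQ)^2\big)\le(\operatorname{tr}V)^2/k\le\varepsilon^5 .$$

Let $Z'$ be the $\frac12$-resampling of $Z$. Let $Z''$ be the one built from the same $\tilde Z$ with $1-\eta_i$ in place of $\eta_i$. The pair $(Z',Z'')$ arises from $(Z,\tilde Z)$ by swapping entries at independently chosen positions. Hence $Z'$ and $Z''$ are independent, and
$$\mathbb E\sum_{j,l=1}^N\langle Qx_j',Qx_l''\rangle^2=\operatorname{tr}\big((QVQ)^2\big)\le\varepsilon^5 .$$

Choose $\delta$ with $\omega(\delta)<\varepsilon^3$. As a function of $Z$, choose a pair $A,B$ that maximises $\|Q(s(A)-s(B))\|$ subject to $\rho_\mu(A,B)\le\delta$. The maximum is attained because $\mathbb M_d$ is finite. Put $y=s(A)-s(B)$. By Lemma 3.3 and Markov's inequality, for large $d$ the following hold simultaneously with probability at least $1-5\varepsilon$:

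- both $s'(A)-s'(B)$ and $s''(A)-s''(B)$ are within $\varepsilon$ of $y/2$;
- $(x_j')$ and $(x_l'')$ are $\varepsilon$-nets of $\mathbb M_d'-\mathbb M_d'$ and $\mathbb M_d''-\mathbb M_d''$, respectively;
- $|\langle Qx_j',Qx_l''\rangle|\le\varepsilon^2$ for all $j,l$.

On this event some $x_j'$ and some $x_l''$ are within $2\varepsilon$ of $y/2$. For these two points,
$$\|Qx_j'\|^2+\|Qx_l''\|^2=\|Q(x_j'-x_l'')\|^2+2\langle Qx_j',Qx_l''\rangle\le18\varepsilon^2 .$$
One of the two norms on the left is thus at most $3\varepsilon$, and so $\|Qy/2\|\le5\varepsilon$. ∎

*Proof of Theorem 2.1.* Apply Proposition 3.4 with $\varepsilon=1/j$ to obtain subspaces $H_{d,j}$, $j\ge1$. Choose an orthonormal basis of $\mathbb R^d$ whose successive initial segments span $H_{d,1}$, $H_{d,1}+H_{d,2}$, and so on. Use this non-random basis to identify $\mathbb R^d$ with the first $d$ coordinates of $\ell_2$, and put
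$$\Delta_d(k,\delta):=\sup_{\rho_\mu(A,B)\le\delta}\|(I-\pi_k)(s(A)-s(B))\|.$$
This quantity decreases in $k$ and increases in $\delta$. By construction, for every $\varepsilon\in(0,1)$ there are $k_\varepsilon$ and $\delta\in(0,\varepsilon]$ such that
$$\limsup_{d\to\infty}\mathbb P\{\Delta_d(k,\delta)>\varepsilon\}\le\varepsilon,\qquad k\ge k_\varepsilon .\tag{3.2}$$
Also, for a fixed set $A$ and fixed $k$,
$$\mathbb E\|\pi_ks(A)\|^2\le k\lambda_d\to0.\tag{3.3}$$

*Step 1: reduction to a graph.* Let $G_{d,k}$ be the closure of $\{(1_A,\pi_ks(A)):A\in\mathcal M\}$ in $L_2(\mu)\oplus\ell_2$. Take a finite $\delta$-net of $\mathcal M$. Applying Lemma 3.1 and (3.3) to its members gives
$$\sup_{A,B\in\mathcal M}\Big|\|(I-\pi_k)(s(A)-s(B))\|-\rho_\mu(A,B)\Big|\le2\Delta_d(k,\delta)+2\delta+o_{\mathbb P}(1).$$
By Pythagoras' theorem, the same bound holds for the distortion of the relation $s(A)\leftrightarrow(1_A,\pi_ks(A))$. Hence, by [4, Theorem 7.3.25],
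$$d_{GH}(\mathbb M_d,G_{d,k})\le\Delta_d(k,\delta)+\delta+o_{\mathbb P}(1).\tag{3.4}$$
The same net and (3.3) show that, for fixed $l\ge k$,
$$d_H(G_{d,k},G_{d,l})\le\sup_{A\in\mathcal M}\|(\pi_l-\pi_k)s(A)\|\le\Delta_d(k,\delta)+o_{\mathbb P}(1).\tag{3.5}$$

*Step 2: the limit is not random.* By (T) and (3.3), $\sup_A\|\pi_ks(A)\|$ is bounded in probability. Since $\overline{\mathcal M}$ is compact, the random compact subsets $G_{d,k}$ of $\overline{\mathcal M}\times\mathbb R^k$ are tight for the Hausdorff metric. Pass to a further subsequence along which $G_{d,k}$ converges in distribution to some $G_k$, for every $k$.

We use the Efron–Stein inequality [3, Theorem 3.1],
$$\operatorname{Var}F\le\frac12\sum_i\mathbb E(F-F^{(i)})^2,$$
where $F^{(i)}$ is obtained from $F=F(Z)$ by replacing $Z_i$ with $\tilde Z_i$. For a fixed point $z$, this replacement changes $\operatorname{dist}(z,G_{d,k})$ by at most $n^{-1/2}(\|\pi_kX_i\|+\|\pi_k\tilde X_i\|)$. Therefore
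$$\operatorname{Var}\operatorname{dist}(z,G_{d,k})\le2k\lambda_d\to0 .$$
So $\operatorname{dist}(z,G_k)$ is almost surely constant for all $z$ in a countable dense set. It follows that $G_k$ is deterministic and that $G_{d,k}\to G_k$ in probability.

By (3.2) and (3.5), $d_H(G_k,G_l)\le\varepsilon$ for $l\ge k\ge k_\varepsilon$. Thus $G_k$ converges to a compact set $\mathbb W\subset L_2(\mu)\oplus\ell_2$, whose projection onto $L_2(\mu)$ is $\overline{\mathcal M}$. By (3.2) and (3.4), $d_{GH}(\mathbb M_d,\mathbb W)\to0$ in probability along our subsequence. The limit in the theorem is therefore almost surely isometric to $\mathbb W$.

*Step 3: the fibres are star-shaped.* Let $(f,y)\in G_k$, $p\in[0,1]$ and $\delta>0$. Fix a non-random $B\in\mathcal M$ with $\|1_B-f\|<\delta/2$. With probability tending to one, there is $A\in\mathcal M$ such that
$$\|1_A-f\|<\delta/2,\qquad\|\pi_ks(A)-y\|<\delta .$$
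Choose such an $A$ as a function of $Z$, and put $A=B$ if there is none.

Let $Z'$ be the $p$-resampling of $Z$. By (3.3), both $\pi_ks(B)$ and $\pi_ks'(B)$ tend to zero in $L_2$. Lemma 3.3 now shows that, for large $d$, with probability at least $1/2$,
$$\|\pi_ks'(A)-py\|\le\delta+2\omega(\delta)^{1/2}.$$
The point $(1_A,\pi_ks'(A))$ belongs to $G'_{d,k}$, and $G'_{d,k}\to G_k$ in probability. Hence
$$\operatorname{dist}((f,py),G_k)\le2\delta+2\omega(\delta)^{1/2}.$$
Letting $\delta\downarrow0$ gives $(f,py)\in G_k$. This property passes to the Hausdorff limit $\mathbb W$. ∎

*Proof of Corollary 2.2.* Take $H_d$ from Proposition 3.4, and let $P$ be the orthogonal projection onto it. For $O$ in the symmetry group, the bound of the proposition also holds for $OH_d$, whose projection is $P_O=OPO^\top$.

The Haar average of $P_O$ is a symmetric matrix commuting with the group. By irreducibility it equals $(\dim H_d/d)I$. Hence some $O$ satisfies $\|PP_O\|^2\le\operatorname{tr}(PP_O)\le k^2/d$. If $y$ is within $10\varepsilon$ of both $H_d$ and $OH_d$, then
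$$\|y\|\le\|PP_Oy\|+20\varepsilon\le kd^{-1/2}\|y\|+20\varepsilon .$$
Thus (3.2) holds with $k=0$ and $\pi_0=0$. Since $G_{d,0}=\overline{\mathcal M}\times\{0\}$, the claim follows from (3.4). ∎

## 4 Proof: Realisation of fibred spirals

We approximate $\mathbb W$ by finitely many vertical segments. To each segment we assign a sparse component of the increment and a family of small sets. The scales are chosen so that each family detects only its own component. A related use of sparse multipliers at separated scales appears in the work of Ledoux and Talagrand [14] on the multiplier central limit theorem. The two parts of Theorem 2.3 are proved together.

**The segments.** Replacing $\mathcal A$ by a dense subclass, assume that it is countable. Split $\mathbb N$ into consecutive finite blocks $I_1,I_2,\dots$, and choose $A_j\in\mathcal A$ and finitely supported $y_j\in\ell_2$ so that $\{(1_{A_j},y_j):j\in I_q\}\to\mathbb W$ in the Hausdorff metric as $q\to\infty$. The $y_j$ are bounded. Since the fibres are star-shaped,
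$$\mathbb W_q:=\{(1_{A_j},py_j):j\in I_q,\ 0\le p\le1\}\to\mathbb W.\tag{4.1}$$

Put $\alpha_j=2^{-j^2}$, and note that $\sum_{j>l}\alpha_j\le4^{-l}\alpha_l$. As $\mu$ is non-atomic and $\alpha_j\le1/2$, there is a set $E_j$ of measure $\alpha_j$ contained either in $A_j$ or in its complement. For a suitable sign $\kappa_j$,
$$1_{A_j\triangle D}=1_{A_j}+\kappa_j1_D\qquad\text{for all }D\subset E_j .$$

**The class.** We construct Glivenko–Cantelli classes $\mathcal A=\mathcal M_0\subset\mathcal M_1\subset\cdots$ by induction. Suppose that $\mathcal M_{q-1}$ is given. For each $l\in I_q$ there is a constant $C_l$ such that
$$R_i(\mathcal M_{q-1})\le C_l+4^{-l}\alpha_l\,i,\qquad i\ge0.\tag{4.2}$$
Starting from $k_0=1$, choose integers
$$k_l\ge4^l\max(k_{l-1},\alpha_l^{-1},C_l),\quad l\in I_q,\qquad\qquad n_q\ge q\max_{l\in I_q}k_l/\alpha_l .$$
For $j\in I_q$ define a family $\mathcal D_j$ as follows.

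- For part 1, it consists of all subsets of $E_j$ with at most $k_j$ points.
- For part 2, partition $E_j$ into finitely many cells of measure at most $n_q^{-3}$, and take all unions of at most $k_j$ cells.

Let
$$\mathcal M_q=\mathcal M_{q-1}\cup\{A_j\triangle D:j\in I_q,\ D\in\mathcal D_j\}.$$
This class is Glivenko–Cantelli. In part 1 its members differ from sets of $\mathcal A$ by a bounded number of points, and in part 2 only finitely many sets have been added.

The union $\mathcal M=\bigcup_q\mathcal M_q$ is admissible. It is Glivenko–Cantelli because
$$R_n(\mathcal M)\le R_n(\mathcal M_q)+n\sum_{j>\max I_q}\alpha_j .$$
In part 1, $\overline{\mathcal M}=\overline{\mathcal A}$. In part 2, $\mathcal M$ is countable, and $\overline{\mathcal M}$ consists of $\overline{\mathcal A}$ and a sequence whose distance to $\overline{\mathcal A}$ tends to zero. In both cases it suffices to obtain the limit $\mathbb W\cup(\overline{\mathcal M}\times\{0\})$.

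**The increments.** Let $q=q(d)\to\infty$ and $n=n_q$. We take $q(d)$ to grow so slowly that $n^2/d\to0$ and that, for large $d$, all $y_l$ with $l\in I_q$ are supported on the first $\lfloor d/2\rfloor$ coordinates. For $l\in I_q$, let $\beta_l$ be independent Bernoulli variables with means $p_l=k_l/(n\alpha_l)\le1/q$. Put
$$Y=\sqrt n\sum_{l\in I_q}\frac{\beta_l-p_l}{k_l}\,\kappa_ly_l .$$
Then
$$\mathbb E\|Y\|^2\le\sum_{l\in I_q}\frac{\|y_l\|^2}{k_l\alpha_l}\le\sum_{l\in I_q}4^{-l}\|y_l\|^2\to0 .$$

Let $\xi$ be an independent centred Gaussian vector on the remaining $d'=\lceil d/2\rceil$ coordinates, with covariance $I/d'$. Multiplying $(Y,\xi)$ by a factor tending to one and rotating it gives (a), (b) and (d). Condition (c) holds because $\|Y\|^2\to0$ in $L_1$ and $\|\xi\|^2$ is bounded in $L_2$. The factor and the rotation do not affect the limit, so we work with $(Y,\xi)$ and write $s=(s_Y,s_\xi)$.

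The Gram matrix of $n$ independent copies of $\xi$ differs from the identity by a matrix with mean squared Hilbert–Schmidt norm $n(n+1)/d'\to0$. Together with (3.1), this gives
$$\sup_{A,B\in\mathcal M}\big|\|s_\xi(A)-s_\xi(B)\|-\rho_\mu(A,B)\big|\overset{\mathbb P}{\to}0 .$$
In view of (4.1), it remains to prove that
$$d_H\Big(\{(1_A,s_Y(A)):A\in\mathcal M\},\ \mathbb W_q\cup(\overline{\mathcal M}\times\{0\})\Big)\overset{\mathbb P}{\to}0.\tag{4.3}$$

**Proof of (4.3).** We have
$$s_Y(A)=\sum_{l\in I_q}\zeta_l(A)\kappa_ly_l,\qquad \zeta_l(A):=\frac1{k_l}\sum_{i=1}^n(\beta_{l,i}-p_l)1_A(U_i),$$
where $\beta_{l,i}$ is the copy of $\beta_l$ in the $i$-th increment. The marks are almost surely distinct. In part 2 we discard the event that two marks fall in one cell of some $E_j$ with $j\in I_q$, which has probability at most $1/n$. Then, in both parts and for $j\in I_q$, the traces of $\mathcal D_j$ on the marks are exactly the sets of at most $k_j$ marks in $E_j$. Fix $l\in I_q$ and consider four kinds of sets.

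*(i) Sets from earlier stages.* The number $\nu=\sum_i\beta_{l,i}$ has mean $k_l/\alpha_l$. Symmetrisation conditionally on the marks and (4.2) give
$$\mathbb E\sup_{A\in\mathcal M_{q-1}}|\zeta_l(A)|\le\frac{2}{k_l}\,\mathbb E R_\nu(\mathcal M_{q-1})\le4\cdot4^{-l}.$$

*(ii) Sets $D\in\mathcal D_j$ with $j\in I_q$ and $j<l$.* Such a set contains at most $k_j$ marks, so $|\zeta_l(D)|\le k_j/k_l\le4^{-l}$.

*(iii) Sets $D\in\mathcal D_j$ with $j>l$.* All of them lie in $\bigcup_{j>l}E_j$. Taking absolute values inside the sum,
$$\mathbb E\sup_{j>l}\ \sup_{D\in\mathcal D_j}|\zeta_l(D)|\le\frac{2np_l}{k_l}\,4^{-l}\alpha_l=2\cdot4^{-l}.$$

*(iv) Sets $D\in\mathcal D_l$.* Here $-p_l\le\zeta_l(D)\le1$. Let $\nu_l$ be the number of indices $i$ with $U_i\in E_l$ and $\beta_{l,i}=1$. By selecting only such marks we obtain each of the values $h(1-p_l)/k_l$ with $h=0,\dots,\min(\nu_l,k_l)$. Hence
$$d_H\big(\{\zeta_l(D):D\in\mathcal D_l\},[0,1]\big)\le p_l+k_l^{-1}+|\nu_l/k_l-1| .$$
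Since $\nu_l$ is binomial with mean $k_l$, the last term has expectation at most $k_l^{-1/2}\le2^{-l}$. The maximum of these distances over $l\in I_q$ therefore tends to zero in probability.

Summing (i)–(iii) over $l\in I_q$ shows that $s_Y$ is uniformly $o_{\mathbb P}(1)$ on $\mathcal M_{q-1}$ and on all sets added after stage $q$. It also shows that
$$s_Y(A_j\triangle D)=\zeta_j(D)\,y_j+o_{\mathbb P}(1)$$
uniformly over $j\in I_q$ and $D\in\mathcal D_j$. Together with (iv) and the bound $\rho_\mu(A_j\triangle D,A_j)\le\alpha_j^{1/2}$, this proves (4.3) and Theorem 2.3. ∎

## 5 Proof: Gaussian increments

We use three classical facts, see [3, Chapter 5] and [15, Chapter 3].

- *Concentration.* An $L$-Lipschitz function of a standard Gaussian vector has variance at most $L^2$. The expected maximum of $N$ such functions exceeds the largest of their means by at most $L\sqrt{2\log N}$.
- *Sudakov's inequality.* If $h$ is standard Gaussian and $\mathbb E\sup_{y\in K}\langle h,y\rangle\le w$, then $K$ has an $\varepsilon$-net of $N$ points with $\varepsilon\sqrt{\log N}\le Cw$.
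- *Slepian's lemma.* Let $\Phi,\Psi$ be centred Gaussian processes with equal variances, such that all covariances of $\Phi$ are at least those of $\Psi$. Then $\mathbb E\sup(\Phi-c)\le\mathbb E\sup(\Psi-c)$ for every bounded deterministic function $c$.

The next lemma is a version of the Dvoretzky–Milman theorem in which no convex hull is taken. The first half of its proof is the comparison argument of Chevet and Gordon, see [6, 7]. Write $\Lambda=\operatorname{diag}(\sigma_1,\dots,\sigma_d)$, and recall that $\sum_a\sigma_a^2=1$.

**Lemma 5.1.** *Let $T\subset\delta\mathbb B^n$ be finite with $0\in T$, and put $w=\mathbb E\max_{t\in T}\langle g,t\rangle$, where $g$ is standard Gaussian. If $\Gamma$ is a $d\times n$ matrix with independent standard normal entries, then, for an absolute constant $C$,*
$$\mathbb E\,d_H(\Lambda\Gamma T,\ w\Lambda\mathbb B^d)\le C\big(\delta+\sqrt{\delta\sigma_1w}\big).$$

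*Proof.* By duality, the largest distance from a point of $\Lambda\Gamma T$ to $w\Lambda\mathbb B^d$ equals
$$\sup_{v\in\Lambda\mathbb B^d,\ t\in T}\big(\langle\Gamma t,v\rangle-w\|v\|\big).\tag{5.1}$$
With independent standard Gaussian $g_0\in\mathbb R$, $g\in\mathbb R^n$ and $h\in\mathbb R^d$, put
$$\Phi(v,t)=\langle\Gamma t,v\rangle+\|v\|\|t\|g_0,\qquad\Psi(v,t)=\|v\|\langle g,t\rangle+\|t\|\langle h,v\rangle .$$
The variances agree, and the covariance of $\Phi$ exceeds that of $\Psi$ by
$$(\|v\|\|v'\|-\langle v,v'\rangle)(\|t\|\|t'\|-\langle t,t'\rangle)\ge0.$$
By Jensen's inequality in $g_0$ and Slepian's lemma, the expectation of (5.1) is at most
$$\sigma_1\mathbb E\big|\max_{t\in T}\langle g,t\rangle-w\big|+\delta\,\mathbb E\|\Lambda h\|\le2\delta .$$

For the opposite direction, fix a point $a\Lambda e$ of $w\Lambda\mathbb B^d$, where $\|e\|=1$ and $0\le a\le w$. Enumerate $T$ as $t_0=0,t_1,t_2,\dots$, and put
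$$a_j=\mathbb E\max_{i\le j}\langle g,t_i\rangle.$$
These numbers increase from $0$ to $w$, and $a_{j+1}-a_j\le\mathbb E\langle g,t_{j+1}\rangle_+\le\delta$. Choose $j$ with $|a_j-a|\le\delta$.

Let $t^*$ maximise $\langle\Gamma^\top e,t\rangle$ over $t_0,\dots,t_j$. By concentration, $\mathbb E|\langle\Gamma t^*,e\rangle-a|\le2\delta$. The matrix $(I-ee^\top)\Gamma$ is independent of $\Gamma^\top e$, and hence of $t^*$. Therefore $\mathbb E\|\Lambda(I-ee^\top)\Gamma t^*\|\le\delta$, and
$$\mathbb E\operatorname{dist}(a\Lambda e,\Lambda\Gamma T)\le3\delta .$$

This distance is a $\sigma_1\delta$-Lipschitz function of $\Gamma$. By Sudakov's inequality, $w\Lambda\mathbb B^d$ has an $\varepsilon$-net with $\sqrt{\log N}\le Cw/\varepsilon$. So the expected largest distance from a point of $w\Lambda\mathbb B^d$ to $\Lambda\Gamma T$ is at most $\varepsilon+3\delta+C\sigma_1\delta w/\varepsilon$. It remains to optimise over $\varepsilon$. ∎

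*Proof of Theorem 2.4.* If $\|f'-f\|<\delta$, then $r(f')\le\limsup_d\sigma_1w_n(f,\delta)$. Hence $r$ is upper semicontinuous and bounded, and the sets in the theorem are compact.

Fix $\varepsilon\in(0,1)$. Cover $\overline{\mathcal M}$ by finitely many open balls, with centres $f_j$ and radii $\delta_j\le\varepsilon$, such that
$$\limsup_{d\to\infty}\sigma_1w_n(f_j,\delta_j)<r(f_j)+\varepsilon.$$
Then $r\le r(f_j)+\varepsilon$ on the $j$-th ball. Let $\mathcal N_j$ be the part of $\mathcal M$ in this ball, and fix $A_j\in\mathcal N_j$. By (2.1), $|\sigma_1w_n(\mathcal N_j)-r(f_j)|\le\varepsilon$ for large $d$.

Condition on the marks and apply Lemma 5.1 to
$$T_j=\big\{n^{-1/2}\big(1_A(U_i)-1_{A_j}(U_i)\big)_{i\le n}:A\in\mathcal N_j\big\}.$$
By (3.1), $T_j\subset3\varepsilon\mathbb B^n$ with probability tending to one. The quantity $w$ of the lemma now depends on the marks and has mean $w_n(\mathcal N_j)$. Changing one mark changes it by at most $n^{-1/2}$, so its variance is at most one. Since $\sigma_1\to0$,
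$$\sigma_1w=\sigma_1w_n(\mathcal N_j)+o_{\mathbb P}(1).$$
The Hausdorff distance in the lemma is $\sigma_1$-Lipschitz in $\Gamma$, so it differs from its conditional mean by $o_{\mathbb P}(1)$. With $\mathcal E_d=\sigma_1^{-1}\Lambda\mathbb B^d$, we conclude that
$$d_H\Big(\mathbb M_d,\ \bigcup_j\big(s(A_j)+r(f_j)\mathcal E_d\big)\Big)\le C\sqrt\varepsilon+o_{\mathbb P}(1),\tag{5.2}$$
where $C$ depends only on $\max r$.

In case 1, monotonicity of the semi-axes gives $d_H(\mathcal E_d,\mathcal E)\to0$. Moreover, for every $k$,
$$\sup_{y\in\mathcal E}|\langle s(A_j),y\rangle|\le\|\pi_ks(A_j)\|+\theta_{k+1}\|s(A_j)\|,$$
so this supremum tends to zero in probability by (3.3). By Lemma 3.1, the union in (5.2) therefore converges in the Gromov–Hausdorff sense to $\bigcup_j\{1_{A_j}\}\times r(f_j)\mathcal E$. This set is within Hausdorff distance $3\varepsilon$ of the asserted limit.

In case 2, $\mathcal E_d=\mathbb B^d$. The finite families $(s(A_j))_j$ and $(\pi_d\iota1_{A_j})_j$ have Gram matrices converging to the same matrix $(\mu(A_i\cap A_j))_{i,j}$. By the polar decomposition, a random orthogonal map of $\mathbb R^d$ takes the first family to within $o_{\mathbb P}(1)$ of the second. It takes the union in (5.2) to within $o_{\mathbb P}(1)$ of $\bigcup_j(\pi_d\iota1_{A_j}+r(f_j)\mathbb B^d)$, which is within $3\varepsilon$ of the set in the theorem.

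Letting $\varepsilon\downarrow0$ completes the proof in both cases. ∎

*Proof of Corollary 2.5.* Choose $n_q\to\infty$ with $w_{n_q}(\mathcal M)\to\infty$. After passing to a subsequence, (2.1) holds along $n_q$ with $\sigma_1=1/w_{n_q}(\mathcal M)$. Put $n(d)=n_{q(d)}$, where $q(d)\to\infty$ so slowly that $d\sigma_1^2\to\infty$, and take $\sigma_2=\dots=\sigma_d$. By Theorem 2.4(1), the limit is
$$\{(f,y)\in\overline{\mathcal M}\times\mathbb R:|y|\le r(f)\}.$$

Suppose that $r\equiv0$. Then $\mathcal M$ is covered by finitely many classes $\mathcal N_1,\dots,\mathcal N_J$ with $\sigma_1w_n(\mathcal N_j)\le1/2$ for large $d$. By the Efron–Stein inequality, each of the normalised suprema defining $w_n(\mathcal N_j)$ has variance at most $2$. Hence
$$1=\sigma_1w_n(\mathcal M)\le\tfrac12+\sigma_1\sqrt{2J},$$
which fails for large $d$. So the limit contains a segment, and is not a Wiener spiral. ∎

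*Verification of Example 2.6.* Put $\gamma=(m-1)/(m+1)>1/2$, so that $\sigma_1$ is of order $n^{1/2-\gamma}$. For $i$ independent uniform points in a convex body, the expected uniform deviation of the empirical measure over convex sets is at most $C_mi^{-2/(m+1)}$ [13, Corollary 1]. The corresponding Rademacher average is thus at most $Ci^\gamma$.

Let $V\subset[0,1]^m$ be a convex body. Write $g_i=\varepsilon_i\int_0^\infty1_{\{|g_i|>x\}}\,dx$, and condition on the set of indices with $U_i\in V$ and $|g_i|>x$. Jensen's inequality gives
$$\mathbb E\sup_{A\subset V\text{ convex}}\Big|\sum_{i=1}^ng_i1_A(U_i)\Big|\le C\int_0^\infty\big(n\mu(V)\mathbb P\{|g_1|>x\}\big)^\gamma dx\le C'(n\mu(V))^\gamma .\tag{5.3}$$
Taking $V=[0,1]^m$ shows that $\sigma_1w_n(\mathcal M)$ is bounded.

Let $K$ be a full-dimensional polytope with $J$ facets. Let $K_-$ and $K_+$ be obtained by shifting its facet hyperplanes inwards and outwards by a small $h>0$. Convex sets converging to $K$ in measure also converge in the Hausdorff metric. So every convex $A$ with $\rho_\mu(A,K)$ small enough satisfies $K_-\subset A\subset K_+$. Classifying the points of $A\setminus K_-$ by the first defining inequality of $K_-$ that they violate splits this set into $J$ convex pieces, each lying in a fixed slab of width $2h$. The sum over $K_-$ is centred, so (5.3) gives $r(1_K)\le CJh^\gamma$. Hence $r(1_K)=0$.

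Finally, let $K$ have a $C^2$ boundary of positive curvature. Its caps of volume $1/n$ have diameter $O(n^{-1/(m+1)})$, so there is a disjoint family of order $n^\gamma$ such caps. Cut off those caps on which the sum of the $g_i$ is negative. The closure of what remains is convex, and the removed volume tends to zero. Each cap contains exactly one mark with probability bounded away from zero, so the expected gain is at least $cn^\gamma$ for some $c=c(K)>0$. Hence $r(1_K)>0$. ∎
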